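\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\verts}{vert}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\E}{E}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Note on the Number of Faces of the Mixed-Integer Hull\\ of a Polytope Given by Vertices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We count the faces of the mixed-integer hull $\conv(P\cap(\Z^n\times\R^d))$ of a rational polytope $P$ with $N$ vertices. For fixed $n,d$ with $n+d\ge 3\cdot 2^n$, we construct hulls with $\Omega(N^{\lfloor (n+d+n2^n)/2\rfloor})$ facets, and we prove that this is optimal when the integer variables have bounded range. For unrestricted integer variables we prove an upper bound whose exponent is larger by less than $2^{n-1}$, with a factor polynomial in the encoding size. These results extend to faces of every dimension $k$. If $n$ and $k$ are fixed and $d$ varies, then, up to such a factor, the optimal bound for unrestricted integer variables is $N^{k+1+n\min\{k+1,2^n\}}$.
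\end{abstract}

\noindent\textbf{\textit{Keywords---}} Mixed-integer hull, polytope, upper bound theorem

\section{Introduction}

Given a finite set $V\subseteq\Q^n\times\Q^d$ and the polytope $P=\conv(V)$, we ask how many faces the mixed-integer hull $P_{MI}=\conv(P\cap(\Z^n\times\R^d))$ can have. Let $N=|V|$, and let $\nu$ be the largest binary encoding size of a point of $V$. By a theorem of Cook, Hartmann, Kannan and McDiarmid~\cite{CHKM}, the integer hull of a simplex in fixed dimension $n$ has $O(\nu^{n-1})$ vertices, and B\'ar\'any, Howe and Lov\'asz~\cite{BHL} showed that this order is attained. Hildebrand, Oertel and Weismantel~\cite[Theorem~8]{HOW} proved that $P_{MI}$ has $O(\nu^{n-1}N^{n+1})$ vertices for fixed $n$ and arbitrary $d$.

Less is known about faces of higher dimension. For fixed $n,d$, the vertex bound and McMullen's upper bound theorem~\cite{McM} bound the number of facets with exponent $(n+1)\lfloor(n+d)/2\rfloor$ in $N$. A cyclic polytope with integer vertices gives the exponent $\lfloor (n+d)/2\rfloor$ from below. We know of no published result that decides between these. For two integer variables and a translated simplicial cone, a polynomial facet bound is proved in~\cite{BHK}. See also~\cite{AS} for the corresponding extremal problem for Minkowski sums.

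In Section~\ref{sec:reduction}, we extend the description of the vertices of $P_{MI}$ in~\cite[Lemma~7]{HOW} to all faces. Each face is determined by at most $2^n$ faces of $P$, together with one integer point in the projection of each.

In Section~\ref{sec:upper}, we derive upper bounds. We first show that one integer variable can create exponentially many facets even if $P$ has only $O(d)$ vertices and $O(d)$ facets. We therefore fix either $d$ or the dimension of the faces that are counted.

In Section~\ref{sec:lower}, we construct hulls with many faces. Together these sections prove the following theorem. Here $f_k$ is the number of $k$-dimensional faces, and $L$ is the number of integer points in the projection of $P$ onto $\R^n$.

\begin{theorem}[Face numbers of the mixed-integer hull]\label{thm:main}
Fix $n,d\ge1$ and $0\le k<n+d$. Let $\kappa=\min\{k+1,2^n\}$ and
\begin{align*}
\alpha&=\min\Big\{k+1+n\kappa,\ \Big\lfloor\frac{d+n\kappa+\min\{n,k\}}2\Big\rfloor\Big\},\\
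\bar\alpha&=\min\Big\{k+1+n\kappa,\ \Big\lfloor\frac{d+n\kappa+\kappa-1}2\Big\rfloor\Big\}.
\end{align*}
\begin{enumerate}[(i)]
\item Suppose that $d+\min\{n,k\}\ge3\kappa$. For every large $N$ there is a set $V$ of at most $N$ points with $\nu=O(\log N)$ such that all mixed-integer points of $P$ lie in $\{0,1\}^n\times\R^d$ and $f_k(P_{MI})=\Omega(N^\alpha)$.
\item For every $V$, we have $f_k(P_{MI})=O(L^\kappa N^\alpha)$.
\item For every $V$, we have $f_k(P_{MI})=O(\nu^{(n-1)\kappa}N^{\bar\alpha})$.
\end{enumerate}
\end{theorem}

If $n+d\ge3\cdot2^n$, the hypothesis of (i) holds for every $k$. For binary variables, or any larger fixed range, the maximum number of facets is then
\[
\Theta\big(N^{\lfloor(n+d+n2^n)/2\rfloor}\big).
\]
Thus integrality has the same effect on McMullen's bound as adding $n2^n$ dimensions. In particular, its contribution to the exponent stops growing with $d$. For $3(n+1)\le n+d<3\cdot 2^n$, on the other hand, the exponent obtained from~\cite{HOW} cannot be improved by more than a factor of three (Remark~\ref{rem:small}).

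For unrestricted integer variables, (i) and (iii) leave the gap $\bar\alpha-\alpha<2^{n-1}$. It vanishes if $n=1$, if $k\le n$, or if $d\ge2(k+1)+n\kappa$. In the last case both exponents equal $k+1+n\kappa$. So, when $d$ may vary, counting $(k+1)$-tuples of vertices by means of~\cite{HOW} gives the right exponent for $k$-faces if and only if $k<2^n$.

\paragraph{Notation:}
Points of $\R^n\times\R^d$ are written $(x,y)$, and $x_p$ is the $x$-part of a point $p$. For a set $G$ we put $\proj_x(G)=\{x_p:p\in G\}$, and we call $G_z=\{p\in G:x_p=z\}$ the fiber over $z$. The integer hull of $C\subseteq\R^n$ is $C_I=\conv(C\cap\Z^n)$. A flag of a polytope is a maximal chain of nonempty faces. Unit vectors are denoted by $e_i$. Throughout, $n\geq 1$ and $\kappa=\min\{k+1,2^n\}$.

\section{Reduction to few fibers}\label{sec:reduction}

A face of $P_{MI}$ may meet arbitrarily many integer fibers. The two lemmas of this section show that $\kappa$ of them suffice for counting. Both use the parity argument familiar from the theorem of Doignon, Bell and Scarf~\cite{Doi,Bell,Sca}. The vectors $a_i$ below play the role of the multipliers in disjunctive programming~\cite{Bal}.

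\begin{lemma}[Determining a face]\label{lem:list}
Let $F$ be a $k$-face of $P_{MI}$, and let $c$ be an affine function that is nonnegative on $P_{MI}$ and vanishes there exactly on $F$. There are faces $G_1,\dots,G_\kappa$ of $P$ and points $z_1,\dots,z_\kappa\in\Z^n$, with repetitions allowed, that have the following properties.
\begin{enumerate}[(a)]
\item Each $z_i$ is a vertex of $\proj_x(G_i)_I$.
\item For each $i$ there is $a_i\in\R^n$ such that $c-\langle a_i,x-z_i\rangle$ is nonnegative on $P$ and vanishes there exactly on $G_i$.
\item If an affine function agrees on each $G_i$ with some linear function of $x-z_i$, then it vanishes on $F$.
\end{enumerate}
Moreover, given $P$, the list $(G_i,z_i)_{i=1}^\kappa$ determines $F$.
\end{lemma}

\begin{proof}
The last assertion follows from (b) and (c). Indeed, the functions described in (c) depend only on the list, they vanish on $F$, and $c$ is one of them. Hence $F$ is their common zero set in $P_{MI}$.

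Let $T=F\cap(\Z^n\times\R^d)$, so that $F=\conv(T)$. For $p\in T$, let $G(p)$ be the face of $P$ containing $p$ in its relative interior. Call the inclusion-maximal faces among the $G(p)$ \emph{carriers}.

Let $G=G(p)$ be a carrier. The linear program
\[
\min\Big\{\sum_{v\in V}\lambda_vc(v):\ \sum_{v\in V}\lambda_vx_v=x_p,\ \sum_{v\in V}\lambda_v=1,\ \lambda\ge0\Big\}
\]
has value zero. By strict complementarity~\cite[Section~7.9]{Sch}, there are an optimal $\lambda$ and an affine function $\ell_G$ on $\R^n$ such that $\ell_G(x_p)=0$ and $c(v)\ge\ell_G(x_v)$ for all $v\in V$, with equality exactly when $\lambda_v>0$. The face of $P$ on which $c=\ell_G$ contains $p$, and its relative interior contains $\sum_v\lambda_vv\in T$. By maximality this face is $G$. Consequently $\ell_G$ is nonnegative on $\proj_x(G)\cap\Z^n$, and its zero set there is
\[
Z_G=\proj_x(G\cap T).
\]
Thus $\conv(Z_G)$ is a face of $\proj_x(G)_I$, and (b) holds whenever each $G_i$ is a carrier and $z_i\in Z_{G_i}$. We consider only such lists from now on.

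We next find a list of length at most $\kappa$ that satisfies (c). If $\kappa=k+1$, take affinely independent points $p_1,\dots,p_{k+1}\in T$, carriers $G_i\ni p_i$, and $z_i=x_{p_i}$. Otherwise, let $\mathcal A$ be the space of affine functions that agree on each carrier with some affine function of $x$. Consider sequences $p_1,\dots,p_m\in T$ such that
\begin{itemize}
\item every carrier equals some $G(p_i)$, and
\item every function in $\mathcal A$ vanishing at $p_1,\dots,p_m$ vanishes on $F$.
\end{itemize}
The vertices of $F$ together with one point for each carrier form such a sequence. Choose one with $m$ minimal and, subject to this, with the integer $\sum_i\|x_{p_i}\|_2^2$ minimal.

Suppose that $x_{p_i}\equiv x_{p_j}\pmod 2$ for some $i\ne j$. Then $p=(p_i+p_j)/2$ lies in $T$, and $G(p)$ contains $G(p_i)$ and $G(p_j)$. If either of these two faces is a carrier, it equals $G(p)$. If $x_{p_i}=x_{p_j}$, then every function in $\mathcal A$ has the same value at $p_i$, $p_j$ and $p$, since these points lie in one fiber of a common carrier. We may then replace both $p_i$ and $p_j$ by the single point $p$, which decreases $m$. If $x_{p_i}\ne x_{p_j}$, say with $\|x_{p_i}\|_2\ge\|x_{p_j}\|_2$, we replace $p_i$ by $p$. This preserves the affine hull of the sequence and decreases the sum of squares. Both cases contradict our choice, so $m\le2^n$. Now take carriers $G_i\ni p_i$ and $z_i=x_{p_i}$. Every carrier occurs in this list, and hence (c) holds.

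It remains to achieve (a), which we do for one index $i$ at a time. Let $\mathcal B$ be the space of affine functions that agree on $G_i$ with an affine function of $x$ and, for each $j\neq i$, agree on $G_j$ with a linear function of $x-z_j$. Let $\mathcal B_0$ consist of those members that vanish on $F$. For $z\in Z_{G_i}$, evaluation on the fiber $(G_i)_z$ is a linear functional $\theta_z$ on $\mathcal B$. It depends affinely on $z$ and vanishes on $\mathcal B_0$. Property (c) says that $\ker\theta_{z_i}=\mathcal B_0$. If $\theta_{z_i}=0$, let $z$ be any vertex of $\conv(Z_{G_i})$. Otherwise $\mathcal B_0$ is a hyperplane in $\mathcal B$, and we choose a vertex $z$ with $\theta_z\ne0$. In both cases $\ker\theta_z=\mathcal B_0$, so $z$ can replace $z_i$. Finally, we repeat a pair until the list has length $\kappa$.
\end{proof}

\begin{lemma}[Relevant points of $V$]\label{lem:support}
For every $k$-face $F$ of $P_{MI}$ there is a set $W\subseteq V$ with $|W|\le k+1+n\kappa$ such that $F\cap\conv(W)_{MI}$ has dimension $k$.
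\end{lemma}

\begin{proof}
Let $\Delta\subseteq\R^V$ be the standard simplex, let $S=\{\lambda\in\Delta:\sum_v\lambda_vx_v\in\Z^n\}$, and let $\pi(\lambda)=\sum_v\lambda_vv$. Then $\pi$ maps the polytope $\conv(S)$ onto $P_{MI}$, and the preimage of $F$ is a face $H'$ of $\conv(S)$. For $p\in F$, a vertex of $H'\cap\pi^{-1}(p)$ lies in a face of $H'$ of dimension at most $k$. The images of these faces cover $F$, so some $k$-face $H$ of $H'$ has a $k$-dimensional image. Let $W$ be the union of the supports of the points of $H$. Since $H=\conv(H\cap S)$, we have $\pi(H)\subseteq F\cap\conv(W)_{MI}$. It remains to bound $|W|$.

There are $r\le\kappa$ points $\lambda^1,\dots,\lambda^r\in H\cap S$ whose supports $W_1,\dots,W_r$ cover $W$. One choice is any $k+1$ affinely independent vertices of $H$. Another is one point for each inclusion-maximal support in $H\cap S$. The second choice uses at most $2^n$ points, because two of them with congruent $x$-parts modulo $2$ would have a midpoint in $H\cap S$ with larger support.

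Put $z_j=\sum_v\lambda^j_vx_v$ and
\[
K_j=\Big\{\delta\in\R^{W_j}:\sum_v\delta_v(x_v-z_j)=0\Big\}.
\]
Every element of $K_j$ is a multiple of $\lambda^j$ plus some $\delta\in K_j$ with $\sum_v\delta_v=0$. For such a $\delta$ and small $\epsilon>0$, the points $\lambda^j\pm\epsilon\delta$ lie in $S$, and therefore in the face $H$. Hence $K_j$ lies in the linear span of $H$, which has dimension $k+1$. As $K_j$ has codimension at most $n$ in $\R^{W_j}$ and $\R^W=\sum_j\R^{W_j}$, we get $|W|\le k+1+nr$.
\end{proof}

\section{Upper bounds from vertices}\label{sec:upper}

The polytope of~\cite[Example~3]{HOW}, whose mixed-integer hull has exponentially many facets, is a linear image of a cube and so has exponentially many vertices itself. The following example shows that the number of facets can be exponential even when both descriptions of $P$ are short.

\begin{example}\label{ex:join}
Let $P$ be the set of $(x,\xi,u,\mu)\in\R\times\R^m\times\R^m\times\R^m$ with
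\[
x=\tfrac12+\sum_{i=1}^m\xi_i,\qquad\sum_{i=1}^m\mu_i=1,\qquad|\xi_i|+|u_i|\le\mu_i\quad(i=1,\dots,m).
\]
This is a join of $m$ squares. It has dimension $3m-1$, $4m$ vertices and $4m$ facets. If $x\in\Z$, then $\sum_i|\xi_i|\ge\frac12$. Hence $\langle s,u\rangle\le\frac12$ is valid for $P_{MI}$ for every $s\in\{-1,1\}^m$. Equality holds at the mixed-integer points with
\[
u=\tfrac12s_ie_i,\qquad\xi=\pm\tfrac12e_j,\qquad\mu=\tfrac12(e_i+e_j)\qquad(1\le i,j\le m).
\]
After the substitution $\mu_l\mapsto\mu_l-s_lu_l$, these are the vertices of a product of two simplices of dimensions $m-1$ and $2m-1$. They therefore span an affine space of dimension $3m-2$. For $s'\ne s$, one of them satisfies $\langle s',u\rangle<\frac12$. Thus the $2^m$ inequalities define distinct facets of $P_{MI}$.
\end{example}

For polynomial bounds we thus fix $k$ or $d$. We use two known facts, in which $n$ and $D$ are fixed.
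\begin{enumerate}
\item[(F1)] If $C$ is the convex hull of at most $n+1$ points of $\Q^n$ of encoding size at most $\nu$, then $C_I$ has $O(\nu^{n-1})$ vertices. See~\cite{CHKM} and~\cite[Lemma~6]{HOW}.
\item[(F2)] A polytope of dimension at most $D$ with at most $M$ facets has $O(M^{\lfloor D/2\rfloor})$ flags. This follows by polarity from~\cite{McM} and the theorem that cyclic polytopes maximize all flag numbers for a given dimension and number of vertices~\cite{BE}.
\end{enumerate}
Modulo its lineality space, a polyhedral cone is a cone over a polytope. So by (F2), a cone defined by $M$ inequalities in a space of dimension at most $D+1$ has $O(M^{\lfloor D/2\rfloor})$ chains of faces.

A polytope $C\subseteq\R^n$ of positive dimension is the union of the sets $\conv(C'\cup\{p\})$, where $p$ is a fixed vertex and $C'$ ranges over the facets. By induction, $C$ is covered by convex hulls of at most $n+1$ of its vertices, one for each flag. A vertex of $C_I$ is also a vertex of the integer hull of any of these sets that contains it. Writing $\operatorname{fl}(C)$ for the number of flags, (F1) gives
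\begin{equation}\label{eq:flags}
|\verts(C_I)|=O(\nu^{n-1}\operatorname{fl}(C))
\end{equation}
whenever the vertices of $C$ have encoding size at most $\nu$.

\begin{theorem}[Faces of fixed dimension]\label{thm:fixedk}
For fixed $n$ and $k$,
\[
f_k(P_{MI})=O\big(\min\{L,\nu^{n-1}\}^\kappa\,N^{k+1+n\kappa}\big),
\]
where the constant does not depend on $d$.
\end{theorem}

\begin{proof}
For $F$ and $W$ as in Lemma~\ref{lem:support}, the set $F'=F\cap\conv(W)_{MI}$ is a $k$-face of $\conv(W)_{MI}$, and $F=P_{MI}\cap\aff(F')$. There are $O(N^{k+1+n\kappa})$ choices of $W$. The polytope $\conv(W)$ has $O(1)$ faces $G$, and by~\eqref{eq:flags} each $\proj_x(G)_I$ has $O(\min\{L,\nu^{n-1}\})$ vertices. Lemma~\ref{lem:list}, applied to $\conv(W)$, now bounds the number of choices of $F'$.
\end{proof}

When $d$ is fixed, the faces $G_i$ of Lemma~\ref{lem:list} should not be counted separately. The functions that expose them have the same coefficients on $y$, and this lets us apply (F2) once to the whole tuple.

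\begin{theorem}[Polytopes of fixed dimension]\label{thm:fixedd}
For fixed $n$ and $d$,
\[
f_k(P_{MI})=O\big(L^\kappa N^{\lfloor(d+n\kappa+\min\{n,k\})/2\rfloor}\big)
\quad\text{and}\quad
f_k(P_{MI})=O\big(\nu^{(n-1)\kappa}N^{\lfloor(d+n\kappa+\kappa-1)/2\rfloor}\big).
\]
\end{theorem}

\begin{proof}
The tuples $(c_1,\dots,c_\kappa)$ of affine functions on $\R^n\times\R^d$ with common coefficients on $y$ form a vector space of dimension $d+(n+1)\kappa$. In this space consider the cone
\[
\Gamma=\{(c_1,\dots,c_\kappa):c_i(v)\ge0\text{ for all }i\text{ and all }v\in V\},
\]
which is defined by $\kappa N$ inequalities. For each $k$-face of $P_{MI}$, Lemma~\ref{lem:list} provides a list $(G_i,z_i)$ and a point of $\Gamma$ with $c_i=c-\langle a_i,x-z_i\rangle$. The inequalities tight at this point determine $G_1,\dots,G_\kappa$.

For the first bound, fix one of the at most $L^\kappa$ choices of $z_1,\dots,z_\kappa$. As $c$ and the $a_i$ vary freely, the tuples $(c-\langle a_i,x-z_i\rangle)_i$ form a subspace. A member is determined by its $d$ coefficients on $y$, its $n\kappa$ coefficients on $x$, and the vector $(c(z_i,0))_i$. This vector ranges over a space of dimension at most $\min\{n+1,\kappa\}=\min\{n,k\}+1$. By (F2), the intersection of $\Gamma$ with the subspace has $O(N^{\lfloor(d+n\kappa+\min\{n,k\})/2\rfloor})$ faces. This bounds the number of tuples $(G_i)$.

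For the second bound, put $C_i=\proj_x(G_i)$. By Lemma~\ref{lem:list}(a) and~\eqref{eq:flags},
\begin{equation}\label{eq:sum}
f_k(P_{MI})=O\Big(\nu^{(n-1)\kappa}\sum_{(G_i)}\prod_{i=1}^\kappa\operatorname{fl}(C_i)\Big),
\end{equation}
where the sum is over the tuples that occur. Take such a tuple, a corresponding point $(c_i)\in\Gamma$, and a flag of each $C_i$. Repeating the last face if necessary, write this flag as $C_i=C_i^0\supseteq C_i^1\supseteq\dots\supseteq C_i^n$. Let $\phi_i^l$ be an affine function of $x$ that is nonnegative on $C_i$ and vanishes there exactly on $C_i^l$. For small $\epsilon>0$, the tuple $(c_i+\epsilon\phi_i^l)_i$ lies in $\Gamma$, and its tight inequalities are indexed by
\[
\{(i,v):v\in V\cap G_i,\ x_v\in C_i^l\}.
\]
For $l=0,\dots,n$ these sets are nested, so they correspond to a weakly increasing sequence of $n+1$ faces of $\Gamma$. They also determine all $G_i$ and all $C_i^l$. Hence the sum in~\eqref{eq:sum} is at most the number of such sequences, which is $O(N^{\lfloor(d+n\kappa+\kappa-1)/2\rfloor})$ by (F2).
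\end{proof}

Theorems~\ref{thm:fixedk} and~\ref{thm:fixedd} prove parts (ii) and (iii) of Theorem~\ref{thm:main}.

\section{Lower bounds from sections}\label{sec:lower}

A fiber of $P$ is a section of codimension $n$, and a section can have many more vertices than the polytope that is cut. We place a separate polytope near each of several points of $\{0,1\}^n$ and arrange that the resulting sections form a join. The same $n$ integer variables then impose $n$ equations on each factor, which accounts for the term $n\kappa$. Placing independent instances over the points of $\{0,1\}^n$ is a known device for mixed-integer lower bounds; see for instance~\cite{BJKM}. In our setting we must also prevent points near one fiber from destroying the faces in another. A shear in the last coordinate achieves this.

\begin{lemma}[Prescribing faces]\label{lem:plant}
Fix $n$ and $d$. Let $z_1,\dots,z_r\in\{0,1\}^n$ be distinct, and let $U_1,\dots,U_r\subseteq\Z^n\times\Z^d$ be finite sets whose convex hulls each meet $\{0\}\times\R^d$. Put
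\[
Q=\conv\Big(\bigcup_{j=1}^r\{(z_j,y):(0,y)\in\conv(U_j)\}\Big).
\]
Let $\mathcal C$ be a set of rational affine functions that are nonnegative on $Q$ and have coefficient $1$ on $y_d$. Suppose that each point of the $U_j$ and each function in $\mathcal C$ has encoding size at most $\varphi$. Then there is a set $V$ with $|V|\le\sum_j|U_j|$ and $\nu=O(\varphi)$ such that $\proj_x(P)\cap\Z^n=\{z_1,\dots,z_r\}$ and $Q\cap\{c=0\}$ is a face of $P_{MI}$ for every $c\in\mathcal C$.
\end{lemma}

\begin{proof}
For $c\in\mathcal C$ and each $j$, linear programming duality gives $a_j\in\Q^n$ with
\[
c(z_j,y)\ge\langle a_j,\xi\rangle\qquad\text{for all }(\xi,y)\in U_j.
\]
This is a system in $n$ unknowns, so we can choose $a_j$ of encoding size $O(\varphi)$~\cite[Theorem~10.2]{Sch}. Let $g$ be the vector of coefficients of $c$ on $x$. Choose a positive integer $R=2^{O(\varphi)}$ that bounds $\|a_j\|_\infty$, $\|g\|_\infty$ and $\|\xi\|_1$ for all $c$, $j$ and $(\xi,y)\in U_j$. Put $\epsilon=1/(7R)$ and $s_j=2z_j-(1,\dots,1)$, and let $V=V_1\cup\dots\cup V_r$, where
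\[
V_j=\{(z_j+\epsilon\xi,\ y+4R\langle s_j,\xi\rangle e_d):(\xi,y)\in U_j\}.
\]
The fiber of $\conv(V_j)$ over $z_j$ is the $j$th set in the definition of $Q$. In particular $Q\subseteq P_{MI}$.

Every point of $\proj_x(P)$ is within $\ell_1$-distance $1/7$ of $\conv\{z_1,\dots,z_r\}$. An integer point $z$ of $\proj_x(P)$ therefore lies in $\{0,1\}^n$. The $\ell_1$-distance from $z$ is affine on the unit cube, so $z$ must be one of the $z_j$.

Now fix $c\in\mathcal C$, and define
\[
m_i=a_i+\epsilon g+4Rs_i,\qquad\ell_i(x)=\epsilon^{-1}\langle m_i,x-z_i\rangle.
\]
Each entry of $m_i$ has the sign of the corresponding entry of $s_i$ and has absolute value between $2R$ and $6R$. Hence $\langle m_i,z_j-z_i\rangle\le-2R$ for $j\ne i$. If $v\in V_j$ comes from $(\xi,y)\in U_j$, then
\[
c(v)=c(z_j,y)+\langle\epsilon g+4Rs_j,\xi\rangle\ge\langle m_j,\xi\rangle=\ell_j(x_v)\ge-6R^2,
\]
whereas for $i\ne j$,
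\[
\ell_i(x_v)=\epsilon^{-1}\langle m_i,z_j-z_i\rangle+\langle m_i,\xi\rangle\le-14R^2+6R^2<c(v).
\]
Thus $c-\ell_i$ is nonnegative on $V$ and positive on $V\setminus V_i$. Since $\ell_i(z_i)=0$, the function $c$ is nonnegative on $P_{z_i}$, and its zeros there lie in $\conv(V_i)$, hence in $Q$. So $c\ge0$ on $P_{MI}$, and $P_{MI}\cap\{c=0\}=Q\cap\{c=0\}$.
\end{proof}

We next need sections with many faces. Let $\omega\colon\R\to\R$ be the piecewise linear function that interpolates $u\mapsto u^2$ at the integers, that is,
\begin{equation}\label{eq:omega}
\omega(u)=\max_{t\in\Z+1/2}\big(2tu-t^2+\tfrac14\big).
\end{equation}
For a vector $u$, write $\omega(u)=\sum_i\omega(u_i)$. The case $b=1$ of the next lemma is a polar form of the maximal shadows of Amenta and Ziegler~\cite{AZ}. Repeated reflection of a parabola is used in~\cite{BFMP}, and deformed products that project onto a parabola appear in~\cite{BDHM}. We include a proof because we need explicit coordinates and faces of all dimensions.

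\begin{lemma}[Lifted grids as sections]\label{lem:grid}
Fix integers $1\le b\le\sigma$. For an integer $q\ge2$, let $B=[0,q^{\sigma-b+1}]\times[0,q]^{b-1}$. There is a set $U\subseteq\Z^{2\sigma-b-1}\times\Z^b\times\Z$ of at most $\sigma(q+1)$ points of encoding size $O(\log q)$ such that $K=\{(u,\tau):(0,u,\tau)\in\conv(U)\}$ satisfies
\[
\{(u,\omega(u)):u\in B\}\ \subseteq\ K\ \subseteq\ \{(u,\tau):u\in B,\ \tau\ge\omega(u)\}.
\]
\end{lemma}

\begin{proof}
Let $m=\sigma-b+1$ and $M_i=q^{i-1}$, and let $\bar\jmath\in\{0,1\}$ be the parity of $j$. In $\R^\sigma\times\R$, with coordinates $(w,\tau)$, define
\[
A_i=\begin{cases}
\{(je_i,\ j^2):j=0,\dots,q\}&\text{if }i=1\text{ or }m<i\le\sigma,\\
\{(jM_ie_i-\bar\jmath M_ie_{i-1},\ (j^2-\bar\jmath)M_i^2):j=0,\dots,q\}&\text{if }2\le i\le m.
\end{cases}
\]
Let $K$ be the section of $\sum_i\conv(A_i)$ by $w_1=\dots=w_{m-1}=0$, with $u=(w_m,\dots,w_\sigma)$. We write it in the required form by the Cayley trick. Let $\eta_1,\dots,\eta_\sigma\in\Z^{\sigma-1}$ be the unit vectors and the negative of their sum, and put $U=\bigcup_i\{\eta_i\}\times\sigma A_i$. A convex combination of $U$ has its first $\sigma-1$ coordinates equal to zero exactly when each of the $\sigma$ sets has weight $1/\sigma$. So $K$ is obtained from $\conv(U)$ by setting $(\sigma-1)+(m-1)=2\sigma-b-1$ coordinates to zero.

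A summand with $i>m$ involves only $w_i$ and $\tau$. It contains the graph of $\omega$ over $[0,q]$ and lies in the corresponding epigraph. It therefore suffices to prove the inclusions for $b=1$. We view a convex combination of $A_i$ as a probability distribution of $j$, and define the random variables $X_i=jM_i$ and $Y_i=\bar\jmath M_i$. The points of $K$ are then given by
\begin{equation}\label{eq:K}
\E X_{i-1}=\E Y_i\quad(2\le i\le m),\qquad u=\E X_m,\qquad\tau=\sum_{i=1}^m\E X_i^2-\sum_{i=2}^m\E Y_i^2.
\end{equation}
In particular $0\le u\le q^m$.

Let $t_m\in\Z+\frac12$. For $i=m,\dots,2$, let $t_{i-1}\in\Z+\frac12$ be the distance from $t_i$ to the even multiples of $M_i$. The distance from $t_i$ to the odd multiples is $M_i-t_{i-1}$. Hence $|X_i-t_i|\ge|Y_i-t_{i-1}|$ always holds, as does $|X_1-t_1|\ge\frac12$. By~\eqref{eq:K},
\[
\tau-2t_mu+t_m^2=\E(X_1-t_1)^2+\sum_{i=2}^m\big(\E(X_i-t_i)^2-\E(Y_i-t_{i-1})^2\big)\ge\tfrac14.
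\]
With~\eqref{eq:omega}, this gives $\tau\ge\omega(u)$.

Conversely, let $u_m$ be an integer in $[0,q^m]$. For $i=m,\dots,2$, let $X_i$ have mean $u_i$ and be supported on two consecutive multiples of $M_i$ in $[0,q^i]$. On these two values, $Y_i$ equals $X_i$ or $-X_i$ plus an integer constant. Hence $u_{i-1}:=\E Y_i$ is an integer in $[0,q^{i-1}]$. Also $X_i$ and $Y_i$ have the same variance, so $\E X_i^2-\E Y_i^2=u_i^2-u_{i-1}^2$. Taking $X_1$ to be the constant $u_1$, we obtain $(u_m,u_m^2)\in K$. By convexity, $K$ contains the graph of $\omega$ over $B$.
\end{proof}

The box $B$ is divided into $q^\sigma$ unit cubes. This subdivision has at least $q^\sigma$ cells of each dimension $l=0,\dots,b$. If $t\in\frac12\Z^b$ is the center of an $l$-dimensional cell, then
\begin{equation}\label{eq:cell}
\tau-2\langle t,u\rangle+\|t\|_2^2-l/4
\end{equation}
is nonnegative on $K$ and vanishes there exactly on the graph of $\omega$ over that cell. This follows from~\eqref{eq:omega} in the $l$ coordinates where $t_i\notin\Z$, and from $\omega(u_i)\ge u_i^2$ in the others.

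\begin{theorem}[Mixed-integer hulls with many faces]\label{thm:lower}
Fix $n,d,k$ and an integer $r$ with $1\le r\le\kappa$. Let $\rho=\min\{n,r-1\}$ and $D=d+\rho$, and suppose that $D\ge\max\{3r,k+1\}$. Put
\[
\beta=\min\{k+1+nr,\ \lfloor(D+nr)/2\rfloor\}.
\]
For every large $N$ there is a set $V\subseteq\Q^{n+d}$ with $|V|\le N$ and $\nu=O(\log N)$ such that $\proj_x(P)\cap\Z^n$ consists of $r$ points of $\{0,1\}^n$ and $f_k(P_{MI})=\Omega(N^\beta)$.
\end{theorem}

\begin{proof}
We use $h=r+r_1+r_2$ blocks with parameters $(\sigma_j,b_j)$, where
\[
r_1=\max\{0,\ \beta-(n+1)r\},\qquad r_2=\max\{0,\ k+1-(2\beta-nr)\}.
\]
Let $\sigma_0=\lceil n/2\rceil+1$. Since $k+1\ge r$ and $D+nr\ge(n+3)r\ge2\sigma_0r$, we have $\beta\ge\sigma_0r$. So there are integers $\sigma_1,\dots,\sigma_r\in[\sigma_0,n+1]$ with sum $\beta-r_1$. For these first $r$ blocks put $b_j=2\sigma_j-n-1$, which lies between $1$ and $\sigma_j$. The next $r_1$ blocks have parameters $(1,1)$, and the last $r_2$ have parameters $(0,0)$. Then
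\begin{equation}\label{eq:params}
\sum_j\sigma_j=\beta,\qquad h\le k+1\le\sum_j(b_j+1)=\max\{k+1,2\beta-nr\}\le D.
\end{equation}
To see that $h\le k+1$, note that $h=\max\{r,\beta-nr\}$ if $r_2=0$, while $h\le\sum_j(b_j+1)=k+1$ if $r_2>0$.

Given $q\ge2$, let $K_j\subseteq\R^{b_j}\times\R$ be the polytope of Lemma~\ref{lem:grid} for the parameters $(\sigma_j,b_j)$. For the parameters $(0,0)$, let $K_j$ be the single point $\tau=0$, regarded as lying over one cell of dimension zero. Each of the first $r$ polytopes is obtained from a convex hull of $O(q)$ points by setting $n$ coordinates to zero. Each of the others is itself a convex hull of $O(q)$ points.

Choose distinct $z_1,\dots,z_r\in\{0,1\}^n$, starting with $0,e_1,\dots,e_\rho$, and put $z_j=z_1$ for $j>r$. Define $o_j\in\R^{h-1-\rho}$ by $o_j=0$ for $j\le\rho+1$ and $o_j=e_{j-\rho-1}$ otherwise. The $h$ points $(z_j,o_j)$ are affinely independent. Fix rational affine functions $\mu_j(x,o)$, independent of $q$, such that $\mu_j$ is one at $(z_j,o_j)$ and zero at the other points.

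The continuous variables are $y=(o,u^1,\dots,u^h,\tau)$ with $u^j\in\R^{b_j}$. Their number is $\sum_j(b_j+1)-\rho\le d$. If it is less than $d$, we insert zero coordinates before $\tau$. Let
\[
Q^j=\{(z_j,o_j,0,\dots,0,u^j,0,\dots,0,\tau):(u^j,\tau)\in K_j\},\qquad Q=\conv(Q^1\cup\dots\cup Q^h).
\]
This polytope has the form required in Lemma~\ref{lem:plant}. For $j\le r$, the set $U_j$ is the set of Lemma~\ref{lem:grid}, with the coordinates $o_j$ and the zeros inserted as in $Q^j$. We add the points of the blocks $j>r$ to $U_1$ in the same way, with their first $n$ coordinates equal to zero. In total there are at most $\beta(q+1)+r_2$ points, each of encoding size $O(\log q)$.

By~\eqref{eq:params}, we can fix integers $0\le l_j\le b_j$ with $\sum_j(l_j+1)=k+1$. In each block choose an $l_j$-dimensional cell, with center $t^j$. There are at least $\prod_jq^{\sigma_j}=q^\beta$ such choices. The function
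\[
c=\tau+\sum_{j=1}^h\Big(-2\langle t^j,u^j\rangle+\big(\|t^j\|_2^2-l_j/4\big)\,\mu_j(x,o)\Big)
\]
has encoding size $O(\log q)$ and restricts to~\eqref{eq:cell} on each $Q^j$. It is thus nonnegative on $Q$, and $Q\cap\{c=0\}$ is the convex hull of the $h$ lifted cells. These lie over affinely independent points $(z_j,o_j)$, and their direction spaces are linearly independent because they project injectively into separate groups of coordinates $u^j$. So the face has dimension $h-1+\sum_jl_j=k$. Its intersection with $Q^j$ is the $j$th lifted cell, so different choices give different faces.

By Lemma~\ref{lem:plant}, all of these are faces of $P_{MI}$ for a single set $V$ with $|V|\le\beta(q+1)+r_2$ and $\nu=O(\log q)$. Taking $q=\lfloor(N-r_2)/\beta\rfloor-1$ completes the proof.
\end{proof}

For $r=\kappa$ we have $\rho=\min\{n,k\}$ and $\beta=\alpha$. The condition $D\ge k+1$ follows from $d\ge1$ and $k<n+d$. This proves part (i) of Theorem~\ref{thm:main}.

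\begin{remark}\label{rem:small}
Suppose that $3(n+1)\le n+d<3\cdot2^n$. Theorem~\ref{thm:lower} applies with $k=n+d-1$ and $r=\lfloor(n+d)/3\rfloor$. Here $D=n+d$, and we obtain $\Omega(N^\beta)$ facets with
\[
\beta=\Big\lfloor\frac{D+nr}2\Big\rfloor\ge\frac{(n+3)D-2n-3}6\ge\frac{(n+1)(n+d)}6.
\]
This is at least one third of the exponent $(n+1)\lfloor(n+d)/2\rfloor$ that follows from~\cite{HOW} and~\cite{McM}.
\end{remark}

\begin{remark}
For $n+d\ge3\cdot2^n$ and unrestricted integer variables, the best exponent of $N$ in a facet bound that is polynomial in $\nu$ lies between
\[
\Big\lfloor\frac{d+n2^n+n}2\Big\rfloor\qquad\text{and}\qquad\Big\lfloor\frac{d+n2^n+2^n-1}2\Big\rfloor.
\]
It is therefore $\lfloor(d+3)/2\rfloor$ for $n=1$ and $d\ge5$, and $d/2+5$ for $n=2$ and even $d\ge10$. We have not determined it in the remaining cases, and we do not claim that the powers of $\nu$ and $L$ in Theorem~\ref{thm:main} are optimal.
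\end{remark}

\end{document}
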